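\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\title{A Short Proof of the Price of Anarchy Bound\\ for Asymmetric One-Sided Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ items to $n$ strategic agents with additive, unit-sum valuations. Jiang, Ndiaye, Vetta and Wu proved that the price of anarchy is $O(\sqrt n\cdot\log m)$ for both Probabilistic Serial and Cardinal Probabilistic Serial. We give a short proof of the stronger bound $\min\{n,\sqrt{n(2+\ln m)}\}$. It consists of two lemmas and the Cauchy--Schwarz inequality, and it treats both mechanisms and all values of $m$ at once. In the cardinal mechanism, an agent whose reported items have run out may follow any monotone fallback rule: removing one item must not lower its consumption rate for another. The original proof also uses this property, and the theorem is false if the fallback is unrestricted.

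For $m\ge n$ our bound is tight up to a constant factor, both for Probabilistic Serial and for the cardinal mechanism with the lowest-index fallback. The bound also disproves the conjecture of Jiang et al.\ that the price of anarchy is $\Theta(\min\{n,\sqrt n\cdot\log m\})$.
\end{abstract}

\section{Introduction}

In the \emph{one-sided allocation problem}, $m$ items are divided among $n$ agents without payments. An agent may receive many items, and $m$ may be far larger than $n$, as when shifts are assigned to workers. A natural way to treat the agents equally is to let them all consume the items at the same speed, each according to its reported preferences. Such mechanisms can be manipulated, so we would like to know how much welfare survives at an equilibrium. Jiang, Ndiaye, Vetta and Wu~\cite{JNVW} answered this question to within a logarithmic factor. The purpose of this paper is to prove their theorem by a much shorter argument, which turns out to give a sharper bound.

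\subsection{Background}

The \emph{Probabilistic Serial} mechanism (PS) is due to Bogomolnaia and Moulin~\cite{BM}. For the matching problem, with $m=n$ and unit-sum valuations, Christodoulou et al.~\cite{CFF} showed that its price of anarchy is $\Theta(\sqrt n)$. Their upper bound rests on two facts: an agent who deviates to target one item cannot bring the exhaustion of that item forward by more than a constant factor, and every agent can secure a payoff of $1/n$.

Jiang et al.~\cite{JNVW} turned to multi-unit demand agents and arbitrary $m$, and introduced the \emph{Cardinal Probabilistic Serial} mechanism (CPS). Their main theorem bounds the price of anarchy of both mechanisms by $O(\sqrt n\cdot\log m)$. They also gave lower bounds of $\Omega(\sqrt n)$ and $\Omega(\min\{n,\log m\})$, and conjectured that the answer is $\Theta(\min\{n,\sqrt n\cdot\log m\})$. Their proof of the upper bound, the only one we know of, begins with two lemmas on single-minded bids and a limiting argument for sequential bids. Items exhausted by time $1$ are then handled through a chain of optimization programs and a dyadic grouping of the agents. Later items need a second dyadic grouping and a separate deviation for each mechanism.

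Our proof borrows several ideas. The overall deviation argument comes from~\cite{CFF}, and sequential bidding with geometric weights comes from~\cite{JNVW}. Garg, Tao and V\'egh~\cite{GTV} weight the $k$th exhausted item by $n/k$ to bound the Nash welfare of truthful PS with unit demand agents; our prices are a continuous version of these weights. Comparisons between two runs of PS appear in work on manipulation. In particular, Wang, Wei and Zhang~\cite[Lemma~2]{WWZ} show that pausing agents never decreases the remaining amount of an item. Our Lemma~\ref{lem:influence} is in the spirit of the principle of Crandall and Tartar~\cite{CT} that an order-preserving, mass-conserving map is nonexpansive in $L^1$. No result from these papers is assumed in our proofs.

\subsection{Overview and Results}

The simplification comes from tracking \emph{total quantities} rather than the exhaustion times of individual items. A deviation may set off a long chain of knock-on effects. However, the deviating agent consumes only $t$ units by time $t$, and we show that the extra consumption it causes, summed over all items, is also at most $t$. It follows that any agent can secure a $1/(1+p(X))$ fraction of its value for any bundle $X$, where $p$ is a system of item prices with total $n(1+\ln m)$. Applying this to the bundles of an optimal allocation bounds the price of anarchy by $\sqrt{n(2+\ln m)}$.

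Sections~\ref{sec:problem} and~\ref{sec:mech} give the model, including the monotone fallback convention for CPS, and state the results. The whole proof of the upper bound is in Sections~\ref{sec:deviation} and~\ref{sec:upper}. Section~\ref{sec:lower} is independent of it and gives a matching lower bound for $m\ge n$, for PS and for CPS with the lowest-index fallback. Section~\ref{sec:related} extends the upper bound to coarse correlated equilibria.

\section{The One-Sided Allocation Problem}\label{sec:problem}

Let $I=[n]$ be the agents and $J=[m]$ the items. Agent $i$ has true value $v'_i(j)\ge0$ for item $j$. Valuations are \emph{additive}, so $v'_i(S)=\sum_{j\in S}v'_i(j)$, and \emph{unit-sum}, so $v'_i(J)=1$. The optimal welfare $\OPT$ is the maximum of $\sum_i v'_i(X_i)$ over partitions $(X_1,\dots,X_n)$ of $J$.

Each agent submits a report $v_i$. Given the profile $v=(v_i,v_{-i})$, the mechanism gives item $j$ to agent $i$ with some probability $\gamma_{i,j}$. The \emph{payoff} of agent $i$ is $u_i(v)=\sum_j\gamma_{i,j}v'_i(j)$, and the \emph{social welfare} is $\SW(v)=\sum_i u_i(v)$. The profile is a \emph{Nash equilibrium} if no agent can raise its payoff by changing its own report. The \emph{price of anarchy} is the supremum of $\OPT/\SW(v)$ over all true valuations and all their Nash equilibria $v$.

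\section{The Probabilistic Serial Mechanisms}\label{sec:mech}

\subsection{Ordinal and Cardinal Consumption}

In both mechanisms there is one unit of each item, and every agent consumes at total rate $1$ from time $0$ until the items run out at time $m/n$. The probability $\gamma_{i,j}$ is the amount of item $j$ that agent $i$ consumes. When the set of remaining items is $R\neq\emptyset$, agent $i$ consumes item $j\in R$ at a rate $c_i(j\mid R)$. We write $c_i(S\mid R)=\sum_{j\in S\cap R}c_i(j\mid R)$, so that $c_i(R\mid R)=1$.
\begin{itemize}
\item In PS, a report is a ranking of the items, and the agent consumes only its highest-ranked item in $R$.
\item In CPS, a report is a unit-sum valuation $v_i$, and $c_i(j\mid R)=v_i(j)/v_i(R)$ whenever $v_i(R)>0$. If $v_i(R)=0$, the agent follows a \emph{fallback rule}.
\end{itemize}
Call a consumption rule \emph{monotone} if
\begin{equation}\label{eq:mono}
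c_i(j\mid R)\le c_i(j\mid Q)\qquad\text{whenever } j\in Q\subseteq R. \tag{M}
\end{equation}
An adversary may choose the fallback rules to be any monotone rules. The rule of agent $i$ may depend on $i$, on the report of $i$, and measurably on the time, which we omit from the notation. It may not depend on the reports of the other agents. Examples are the uniform split over $R$ and the \emph{lowest-index fallback}, which consumes item $\min R$.

The rule of PS is clearly monotone, and so is the full rule of CPS. Indeed, if $v_i(Q)>0$ then $v_i(j)/v_i(R)\le v_i(j)/v_i(Q)$; if $v_i(R)>v_i(Q)=0$ then $c_i(j\mid R)=0$; and if $v_i(R)=0$ then both rates come from the fallback.

\subsection{An Example}

Jiang et al.\ describe the fallback rates simply as adversarial. Their proofs use~\eqref{eq:mono}, for instance in~\cite[Lemmas~4.1 and~4.2]{JNVW}, where the rates of the non-deviating agents are compared across two runs. Our convention makes this explicit.

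The convention places no restriction on the fallback rates in the run of any one profile, such as the equilibrium itself. To realize prescribed rates at time $t$, keep them on the items of $R$ and move the weight of the missing items to $\min R$; this rule is monotone. What is excluded is an adversary who uses the other agents to punish a deviation. Against such an adversary the $O(\sqrt n\cdot\log m)$ bound is false.

\begin{example}
Take $n\ge3$ agents and items $0,1,\dots,n$, where agent $i$ values only item $i$. Let every agent report value $1$ for item $0$, and put $\delta=2/(n-1)$. Once item $0$ is gone, the adversary directs agent $i$ to item $i$ for a duration $\delta$, and then to the next item in the cycle $1,\dots,n$. Every payoff is $\delta$. If agent $i$ changes its report, the adversary instead sends the other $n-1$ agents to item $i$ as soon as item $0$ is gone. Both items are then exhausted by time $\delta$, so the deviation does not help. This equilibrium has $\OPT/\SW=(n-1)/2$, although $m=n+1$.
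\end{example}

\subsection{The Social Welfare of Equilibria}

For $m\ge2$, our main result implies the upper bounds of~\cite[Theorems~3.3 and~3.4]{JNVW}.

\begin{theorem}\label{thm:upper}
For $n$ agents with additive unit-sum valuations over $m$ items, the price of anarchy of PS, and of CPS with any monotone fallback rules, is at most
\[
\rho=\min\bigl\{n,\ \sqrt{n(2+\ln m)}\bigr\}.
\]
\end{theorem}

At $m=n$ this is $O(\sqrt{n\log n})$, whereas the conjecture in~\cite[Section~5.3]{JNVW} predicts $\Theta(\sqrt n\cdot\log n)$. Our second result shows that $\rho$ has the right order when $m\ge n$. It also recovers~\cite[Theorem~3.5]{JNVW}, whose proof uses the same fallback.

\begin{theorem}\label{thm:lower}
For additive unit-sum valuations, the price of anarchy of PS, and of CPS with the lowest-index fallback, is $\Omega(\min\{n,\sqrt{n\log m}\})$ when $m\ge n\ge4$. It is $\Omega(\min\{n,\log m\})$ for all $n,m\ge2$.
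\end{theorem}

\section{Unilateral Deviations and Sequential Bidding}\label{sec:deviation}

Fix any profile $v$, not necessarily an equilibrium. Let $x_j(t)\in[0,1]$ be the amount of item $j$ consumed by time $t$ under $v$. These functions are Lipschitz, and $\sum_jx_j(t)=nt$.

\subsection{The Influence of One Agent}

\begin{lemma}\label{lem:influence}
Let $\hat v$ differ from $v$ only in the report of agent $i$, and let $y_j(t)$ be the amount of item $j$ consumed by time $t$ under $\hat v$. Then, for all $t\in[0,m/n]$,
\[
D(t):=\sum_{j\in J}\max\{y_j(t)-x_j(t),\,0\}\ \le\ t.
\]
\end{lemma}

\begin{proof}
Fix $t<m/n$. Let $R$ and $\hat R$ be the sets of remaining items under $v$ and $\hat v$, and let $A=\{j: y_j(t)>x_j(t)\}$. An item in $A$ has $x_j(t)<1$, and an item in $R\setminus A$ has $y_j(t)\le x_j(t)<1$. So $A\cap\hat R$ and $R\setminus A$ are disjoint subsets of $Q=R\cap\hat R$. Every agent $k\ne i$ has the same rule in both runs, so~\eqref{eq:mono} gives
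\[
c_k(A\mid\hat R)+c_k(R\setminus A\mid R)\ \le\ c_k(A\mid Q)+c_k(R\setminus A\mid Q)\ \le\ 1.
\]
(If $Q=\emptyset$, the left side is zero.) Since $c_k(R\setminus A\mid R)=1-c_k(A\mid R)$, we get $c_k(A\mid\hat R)\le c_k(A\mid R)$. That is, no agent other than $i$ is consuming the set $A$ faster under $\hat v$ than under $v$. Agent $i$ consumes at rate $1$, so for almost every $t$,
\[
\dot D(t)=\sum_{j\in A}\bigl(\dot y_j(t)-\dot x_j(t)\bigr)\le1 .
\]
The equality holds because a summand of $D$ with $j\notin A$ is at its minimum, where its derivative vanishes if it exists. As $D$ is Lipschitz and $D(0)=0$, the lemma follows.
\end{proof}

\subsection{Sequential Bidding}

Charge $\min\{n,1/t\}$ per unit for consumption at time $t$ in the run of $v$. The \emph{price} of item $j$ is the total charge paid for it:
\[
p_j=\int_0^{m/n}\min\{n,1/t\}\,\dot x_j(t)\,dt,\qquad p(X)=\sum_{j\in X}p_j .
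\]
The total consumption rate is $n$, and the charge is at least $1/T$ up to any time $T\ge1/n$. Hence
\begin{equation}\label{eq:prices}
p(J)=n(1+\ln m),\qquad\text{and}\qquad x_j(T)\le T\,p_j\quad\text{for } \tfrac1n\le T\le\tfrac mn .
\end{equation}

We need only one deviation for each agent. Fix $\varepsilon\in(0,1)$ and rank the items by non-increasing true value to agent $i$. In PS, the \emph{sequential bid} $\sigma_i$ is this ranking. In CPS, it is the unit-sum valuation that gives the $\ell$th ranked item a value proportional to $\varepsilon^\ell$. In either case, at every moment the agent consumes a most valuable remaining item at rate at least $1/(1+\varepsilon+\varepsilon^2+\cdots)=1-\varepsilon$.

\begin{lemma}\label{lem:sequential}
For every agent $i$ and every bundle $X\subseteq J$,
\[
u_i(\sigma_i,v_{-i})\ \ge\ (1-\varepsilon)\,\frac{v'_i(X)}{\lambda},\qquad\text{where }\lambda=\min\{n,\,1+p(X)\}.
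\]
\end{lemma}

\begin{proof}
List $X$ as $j_1,j_2,\dots$ in non-increasing order of true value. Fix $\ell\le|X|$, and let $T$ be the time at which the last item of $S=\{j_1,\dots,j_\ell\}$ is exhausted under $\hat v=(\sigma_i,v_{-i})$. Only $nT$ units are consumed by then, so $\ell\le nT$, and in particular $T\ge1/n$. By Lemma~\ref{lem:influence} and~\eqref{eq:prices},
\[
\ell=\sum_{j\in S}y_j(T)\ \le\ T+\sum_{j\in S}x_j(T)\ \le\ T\,(1+p(X)).
\]
Thus $T\ge\ell/\lambda$. An item of $S$ therefore remains throughout the interval $[(\ell-1)/\lambda,\ \ell/\lambda)$, and during this interval agent $i$ gains value at rate at least $(1-\varepsilon)v'_i(j_\ell)$. Summing over $\ell$ proves the lemma.
\end{proof}

\section{The Price of Anarchy}

\subsection{An Upper Bound on the Price of Anarchy}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For any profile $v$, put $w_i=u_i(\sigma_i,v_{-i})/(1-\varepsilon)$ and $W=\sum_iw_i$. Lemma~\ref{lem:sequential} with $X=J$ gives $w_i\ge1/n$, so $W\ge1$. In particular $\OPT\le n\le nW$.

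Let $(X_1,\dots,X_n)$ be an optimal partition. Since $v'_i(X_i)\le1$, Lemma~\ref{lem:sequential} also gives
\[
v'_i(X_i)^2\ \le\ v'_i(X_i)\ \le\ w_i\,(1+p(X_i)).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:prices} and $W\ge1$,
\[
\OPT\ \le\ \sum_{i\in I}\sqrt{w_i\,(1+p(X_i))}\ \le\ \sqrt{W\,(n+p(J))}\ \le\ W\sqrt{n(2+\ln m)}.
\]
We have shown that every profile $v$ satisfies
\begin{equation}\label{eq:smooth}
\sum_{i\in I}u_i(\sigma_i,v_{-i})\ \ge\ (1-\varepsilon)\,\frac{\OPT}{\rho}.
\end{equation}
If $v$ is a Nash equilibrium, the left side is at most $\SW(v)$. Now let $\varepsilon\to0$.
\end{proof}

\subsection{A Lower Bound on the Price of Anarchy}\label{sec:lower}

The construction combines the bundles of doubling size from~\cite{JNVW} with a crowd of indifferent agents, like the nearly indifferent agents of~\cite{CFF}. The gain comes from using each bundle size $k$ times.

\begin{lemma}\label{lem:instance}
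Let $k,L$ be positive integers with $kL\le n/2$ and $k2^L\le m$. Then the price of anarchy of PS, and of CPS with the lowest-index fallback, is at least $kL/(1+4k^2L/n)$.
\end{lemma}

\begin{proof}
Starting from item $1$, form consecutive blocks $B_1,\dots,B_{kL}$ of sizes $b_i=2^{\lceil i/k\rceil-1}$. These use $k(2^L-1)\le m$ items. Agent $i\le kL$ \emph{owns} $B_i$, and has value $1/b_i$ for each of its items. The other $N=n-kL\ge n/2$ agents are \emph{indifferent}, with value $1/m$ for every item. Clearly $\OPT\ge kL$.

Consider the following behavior. An indifferent agent always consumes the lowest-indexed remaining item. An owner consumes from its block while any of it remains, and afterwards consumes the lowest-indexed remaining item. In PS this is given by rankings. In CPS it results when the owners report truthfully and the indifferent agents report value $1$ for item $1$.

Let $P_i=B_1\cup\dots\cup B_i$ and $\tau_i=|P_i|/(N+i)$, with $\tau_0=0$. Since $|P_i|\le ib_i$, we have $\tau_i<b_i$. We claim that $B_i$ is exhausted exactly at time $\tau_i$, and that until then each later block is consumed only by its owner. By induction, at time $\tau_{i-1}$ the set $P_{i-1}$ is gone and $b_i-\tau_{i-1}>0$ units of $B_i$ remain. From then on $N+i$ agents consume $B_i$, and they finish it at time
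\[
\tau_{i-1}+\frac{b_i-\tau_{i-1}}{N+i}=\frac{|P_{i-1}|+b_i}{N+i}=\tau_i .
\]
No later owner leaves its block in the meantime, because its block has size at least $b_i>\tau_i$. This proves the claim, so owner $i$ receives $\tau_i$ units of $B_i$.

The profile is a Nash equilibrium. An indifferent agent receives $m/n$ units, and hence payoff $1/n$, whatever it reports. Suppose that owner $i$ deviates and receives $a$ units of $B_i$, and that $P_i$ is now exhausted at time $T$. Then $T\ge a$. Until time $T$, the indifferent agents and the owners $1,\dots,i-1$ consume only from $P_i$. Thus $|P_i|\ge(N+i-1)T+a\ge(N+i)a$, that is, $a\le\tau_i$.

Finally, $|P_i|\le k(1+2+4+\dots+b_i)<2kb_i$. So each owner has payoff $\tau_i/b_i\le2k/N\le4k/n$, and the welfare is at most $1+4k^2L/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $m\ge n\ge4$, take
\[
L=\Bigl\lfloor\min\bigl\{\tfrac n4,\ \tfrac12\log_2m\bigr\}\Bigr\rfloor\ge1,\qquad k=\Bigl\lfloor\tfrac12\sqrt{n/L}\Bigr\rfloor\ge1 .
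\]
Then $kL\le n/4$, $k2^L\le\sqrt n\sqrt m\le m$ and $4k^2L\le n$. Lemma~\ref{lem:instance} gives a ratio of at least $kL/2\ge\sqrt{nL}/8$, which is $\Omega(\min\{n,\sqrt{n\log m}\})$. For arbitrary $n,m\ge2$, take $k=1$ and $L=\lfloor\min\{n/2,\log_2m\}\rfloor$. The ratio is then at least $L/3$.
\end{proof}

\section{Related Problems}\label{sec:related}

Inequality~\eqref{eq:smooth} holds at every profile, and the bid $\sigma_i$ does not depend on the profile. The upper bound therefore extends to the broader equilibrium notions considered in~\cite[Appendix~B]{JNVW}. A distribution over profiles is a \emph{coarse correlated equilibrium} if $\mathbb E[u_i(v)]\ge\mathbb E[u_i(\hat v_i,v_{-i})]$ for every agent $i$ and every fixed report $\hat v_i$. Mixed Nash equilibria are a special case.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:upper}, every coarse correlated equilibrium has expected welfare at least $\OPT/\rho$.
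\end{corollary}

\begin{proof}
Take expectations in~\eqref{eq:smooth}, apply the equilibrium condition with $\hat v_i=\sigma_i$, and let $\varepsilon\to0$.
\end{proof}

\section{Conclusion}

For additive unit-sum valuations and $m\ge n$, the price of anarchy is $\Theta(\min\{n,\sqrt{n\log m}\})$, both for PS and for CPS under the worst monotone fallback. The upper bound uses only the monotonicity of the consumption rules and the availability of sequential bids. The lower bound relies on indifferent agents choosing a harmful best response, so it says nothing about the best equilibrium. It would be interesting to know whether the factor $\sqrt{\log m}$ is also needed for the price of stability.

\end{document}
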